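\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\oS}{\mathrm{S}}
\newcommand{\oP}{\mathrm{P}}
\newcommand{\oR}{\mathrm{R}}
\newcommand{\oK}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title[The order of observations in Bayesian data assimilation]
{On the order of observations in Bayesian data assimilation:
every state is a limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the data error covariance has no positive lower bound, it is natural to
define the Bayesian analysis as a limit of analyses from finitely many
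observations. This limit obeys a Riemann rearrangement theorem. Let the data
error be a Mat\'ern field of any smoothness on a torus of dimension at least
two, and let the prior be a Mat\'ern field smoother by at least half a
derivative. For almost every data field, the observations at the dyadic points
can be ordered so that the exact Kalman analyses, updated after every single
observation, converge to any prescribed state. For smooth priors that need not
be Gaussian, the posteriors can be made to converge in total variation to the
posterior of any other data. In dimension one with half-integer smoothness,
almost every data field gives the correct limit in every order.
\end{abstract}
\maketitle

\section{Introduction}

An observation of a whole field is an idealization of many point observations.
An analysis defined on a function space is useful to the extent that the
analyses computed from finitely many points approach it. See \cite{Stuart} for
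the function space approach, and \cite{Lasanen} for the difficulty of attaching
a posterior to one given data vector.

Kasanick\'y and Mandel \cite{KM} considered a fully observed Gaussian state in a
Hilbert space. For commuting covariances, they proved that the normalizing
constant in the Bayes formula is positive for all data exactly when the data
error covariance has positive lower bound, and that otherwise it vanishes on a
dense set. A spatially continuous data error always falls in the second case.
One may suspect that this failure is only formal. The Kalman gain of commuting
covariances extends to a contraction, and every finite set of observations has
a posterior. So it seems enough to assimilate the observations one after
another and pass to the limit.

Known results support this view when the list of observations is given in
advance. Gaussian posteriors then converge to the correct limit for almost all
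data, by martingale convergence; see \cite[Theorem 3.3]{Steinwart} for a general
statement. This remains true when each point is chosen from the values already
assimilated \cite[Sec.~2]{BBG}. Error bounds are available in probability for a
fixed set of points \cite{WTW}, and for individual rough functions when the
points are quasi-uniform \cite{NWW}. Consistency along all sequences of points
was discussed in \cite{VB}; see Remark \ref{rem:known}. It is also known that
choosing locations according to the field can bias a prediction \cite{DMS}.

Here we fix the data and the observation points, and ask which limits are
possible when only the order is varied. No observation is withheld or altered,
and the statistical model is correct. If the 3DVAR cost function of \cite{KM} is
finite somewhere, or the normalizing constant is positive, the order is easily
seen not to matter. Data drawn from the model are almost surely not of this
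kind, and for them we prove the following.

\begin{enumerate}
\item Theorem \ref{thm:main}: In dimension $d\geq2$, the optimal interpolants of
almost every Mat\'ern field converge, in a suitable order, to any prescribed
function or distribution.
\item Theorem \ref{thm:one}: In dimension one with half-integer smoothness, they
converge to the field itself in every order.
\item Theorem \ref{thm:kf}: For $d\geq2$, every element of the state space is the
limit of the Kalman analysis means in some order, while the analysis covariances
converge to the correct covariance.
\item Theorem \ref{thm:bayes}: For $d\geq2$ and smooth priors, the posterior of
any other data is the total variation limit in some order.
\end{enumerate}

These are limits of the entire sequence, with one observation added at a time.
Thus the convergence of the analyses is no evidence that their limit is right.
We know of no earlier determination of the possible limits. The nearest analogue
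is the theorem of \cite{DOS} that refining partitions depending on a Brownian
path can give it a prescribed quadratic variation. Our proof combines Riemann's
procedure for conditionally convergent series with two ideas from
homogenization: oscillating periodic profiles, and large sets of small capacity
as in \cite{CM}.

Section \ref{sec:notation} collects notation and standard facts. Section
\ref{sec:interp} treats interpolation and contains the main construction. It is
applied to the Kalman filter in Section \ref{sec:da} and to general priors in
Section \ref{sec:bayes}.

\section{Notation}\label{sec:notation}

Let $\T=\mathbb{R}/\Z$ and $\HH=L^2(\T^d)$, with inner product
$\langle u,v\rangle$ and norm $|u|$. Sobolev spaces are denoted by $H^r$, and
$e_k(t)=e^{2\pi ik\cdot t}$. Functions are real, except in Fourier expansions.
The letters $c,C$ denote positive constants that may change from line to line.

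A covariance $\oS$ is of \emph{Mat\'ern type with smoothness} $\nu>0$ if
$\oS e_k=S(k)e_k$, where $S$ is a smooth, even, positive function on
$\mathbb{R}^d$ and, with $s=\nu+d/2$,
\begin{equation}\label{eq:symbol}
|\partial^\alpha S(\xi)|\leq C_\alpha(1+|\xi|)^{-2s-|\alpha|},\qquad
|\xi|^{2s}S(\xi)=c+O(|\xi|^{-1})\quad\text{as }|\xi|\to\infty .
\end{equation}
The periodic Mat\'ern covariance has $S(\xi)=c(\xi_0^2+|\xi|^2)^{-s}$ with
$\xi_0>0$. The measure $\NN(0,\oS)$ is carried by continuous functions. Its
Cameron--Martin space is $E=\oS^{1/2}(\HH)=H^s$, with norm
$\|u\|=|\oS^{-1/2}u|$ and inner product $(u,v)$. We call a distribution
$\lambda$ the \emph{source} of $\oS\lambda$. If $\lambda\in H^{-s}$ and
$u\in E$, then $(\oS\lambda,u)=\lambda(u)$.

For a finite set $T$ and a continuous function $y$, the optimal (kriging)
interpolant $I_Ty$ is the unique function that equals $y$ on $T$ and whose
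source is a combination of the point masses $\delta_t$, $t\in T$. On $E$, the
operator $I_T$ is an orthogonal projection.

Let $\mathbb{D}$ be the set of points of $\T^d$ with dyadic rational
coordinates. An \emph{ordering} is a list $t_1,t_2,\ldots$ that contains every
point of $\mathbb{D}$ exactly once, and we write $T_n=\{t_1,\ldots,t_n\}$. If
$y\in E$, then $I_{T_n}y\to y$ in $E$ for every ordering. If nonrandom finite
sets $U_n$ increase to a dense set, then the martingale convergence theorem
gives
\begin{equation}\label{eq:mart}
|I_{U_n}y-y|\to0\quad\text{for $\NN(0,\oS)$-almost every }y .
\end{equation}

We need two standard estimates. If $1/h$ is an integer and $U$ contains a
translate of the grid $(h\Z)^d$, then
\begin{equation}\label{eq:sampling}
|(1-I_U)u|\leq Ch^s\|u\|,\qquad u\in E .
\end{equation}
Indeed, $v=(1-I_U)u$ vanishes on the grid, so
$|\hat v(k)|\leq\sum_{l\neq0}|\hat v(k+l/h)|$. Apply the Cauchy--Schwarz
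inequality when $|k|_\infty\leq1/(2h)$, and bound the remaining coefficients
directly by $\|v\|$.

Next, fix $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on
$[-\frac14,\frac14]$. Let $x$ be the first coordinate on $\T^d$, and let
$\chi_a=\chi((x-a)/\eta)$ with $0<\eta<1$. By (\ref{eq:symbol}), the convolution
kernel of $\oS$ is smooth away from the origin. Hence
\begin{equation}\label{eq:local}
\|(1-\chi_a)v\|_{H^{2s}}\leq C_\eta|v|
\end{equation}
for all $v\in\HH$ whose source is supported in $\{|x-a|\leq\eta/8\}$.

\section{Optimal interpolation}\label{sec:interp}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $\oS$ be of Mat\'ern type. Then $\NN(0,\oS)$-almost every
$y$ has the following property. For every $r>0$ and every $y'\in H^{-r}$, there
is an ordering such that
\[
I_{T_n}y\to y'\quad\text{in }H^{-r}.
\]
If $y'\in\HH$, the ordering can be chosen so that $I_{T_n}y$ is also bounded in
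$\HH$, and therefore converges to $y'$ weakly in $\HH$.
\end{theorem}

The interpolant has to equal $y$ at the observed points, so it must oscillate
between them. We observe the field on closely spaced hyperplanes. Section
\ref{sec:profile} gives a profile that vanishes on the hyperplanes and has mean
one. Its source contains a normal derivative of an order that the field does not
possess. Section \ref{sec:source} shows that such a source can be switched on
and off by ordering a fixed finite set of observations near a hyperplane. In
Section \ref{sec:order}, each profile is gradually replaced by a finer one.

By scaling, assume that $c=1$ in (\ref{eq:symbol}). Put $q=d-1$, and write
points as $(x,\tau)\in\T\times\T^q$ and frequencies as $(m,\kappa)$. Let
$j=\lceil\nu\rceil$ and $\beta=j-\nu\in[0,1)$. Since $d\geq2$,
\begin{equation}\label{eq:j}
j-1<\nu\leq j<s .
\end{equation}
On $\T$, let $\delta_a^i(u)=u^{(i)}(a)/i!$ and
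$D(A)=\operatorname{span}\{\delta_a^i:a\in A,\ 0\leq i<j\}$. A function is
\emph{flat} at $a\in\T$, or on the hyperplane $\Gamma_a=\{a\}\times\T^q$, if its
$x$-derivatives of orders $0,\ldots,j-1$ vanish there.

\subsection{A periodic profile}\label{sec:profile}

\begin{lemma}\label{lem:profile}
There exist a finite set $A_0\subset\T$ of dyadic points containing $0$, a point
$a_0\in A_0\setminus\{0\}$, a real number $c_0$, and
$\lambda_0\in c_0\delta_{a_0}^j+D(A_0)$ with $\lambda_0(1)=0$, such that
\[
\phi=1+\sum_{m\neq0}|m|^{-2s}\hat\lambda_0(m)e_m
\]
is flat at every point of $A_0$. The function $\phi$ is in $C^{j-1}$, and it is
locally in $H^s$ away from $a_0$.
\end{lemma}

\begin{proof}
Put
$[\lambda,\lambda']=\sum_{m\neq0}|m|^{-2s}\hat\lambda(m)\overline{\hat\lambda'(m)}$.
By (\ref{eq:j}), the series for $[\delta_a^i,\delta_{a'}^{i'}]$ converges
absolutely when $i+i'\leq2j-1$. For $A=\{0=a_1<\cdots<a_p<1\}$, this form is
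positive definite on $D(A)$, and its matrix is a $C^1$ function of
$a_2,\ldots,a_p$. Therefore
\[
\Phi(A)=\min\{[\lambda,\lambda]:\lambda\in D(A),\ \lambda(1)=1\}
\]
is $C^1$. The minimizer $\lambda_A=\sum c_{a,i}\delta_a^i$ is orthogonal to
$D^0=\{\lambda\in D(A):\lambda(1)=0\}$. Since
$\partial_a\delta_a^i=(i+1)\delta_a^{i+1}$, which lies in $D^0$ for $i<j-1$,
\begin{equation}\label{eq:grad}
\partial\Phi/\partial a=2j\,c_{a,j-1}[\lambda_A,\delta_a^j].
\end{equation}

For equally spaced points, equal weights give $\Phi(A)\leq Cp^{-2s}$. For
$A\subset[0,\frac12]$, apply $\lambda_A$ to a fixed smooth function that has
mean zero and equals $1$ near $[0,\frac12]$. The Cauchy--Schwarz inequality
gives $\Phi(A)\geq c$, independently of $p$. Thus, for large $p$, the function
$\Phi$ is not constant on its convex domain. Its gradient is nonzero on an open
set, and so at some dyadic configuration $A=A_0$. By (\ref{eq:grad}),
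$c_1=-[\lambda_A,\delta_{a_0}^j]\neq0$ for some $a_0\in A_0\setminus\{0\}$.

Choose $\lambda'\in D^0$ so that $\delta_{a_0}^j+\lambda'$ is orthogonal to
$D^0$, and put $\lambda_0=(\delta_{a_0}^j+\lambda')/c_1$. Then $D^0$ annihilates
$\phi$, and $\lambda_A(\phi)=1+[\lambda_A,\lambda_0]=0$. Hence $\phi$ is flat on
$A_0$. Its series can be differentiated $j-1$ times by (\ref{eq:j}). The
contribution of $\lambda'$ is in $H^s$, and that of $\delta_{a_0}^j$ is smooth
away from $a_0$.
\end{proof}

Fix a power of two $b\geq4$ such that $A_0\subset(2/b)\Z$, and put $h_n=b^{-n}$.

\subsection{Observations near a hyperplane}\label{sec:source}

Let $E_a\subset E$ be the closed span of the functions
$\oS(\delta_a^i\otimes\delta_\tau)$, $i<j$, $\tau\in\T^q$. Let $I_a$ be the
orthogonal projection onto $E_a$. Its kernel consists of the functions in $E$
that are flat on $\Gamma_a$. For small $\rho>0$, define
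\[
z_\tau=\rho^{-j}(1-I_a)\oS\delta_{(a+\rho,\tau)},\qquad\sigma=\|z_\tau\| .
\]
The functions $z_\tau$ are translates of each other, so $\sigma$ depends only on
$\rho$.

\begin{lemma}\label{lem:near}
The following hold as $\rho\to0$.
\begin{enumerate}
\item[(a)] The functions $z_\tau$ converge in $\HH$, uniformly in $\tau$, to
translates $\varphi_\tau$ of one function. For a trigonometric polynomial
$\gamma$ on $\T^q$, the function
$\psi_a[\gamma]=\int\gamma(\tau)\varphi_\tau\,d\tau$ is flat on $\Gamma_a$ and
belongs to $\oS(\delta_a^j\otimes\gamma)+E_a$.
\item[(b)] We have $\sigma\to\infty$. If $L$ is a positive integer and
$N=L^q=O(\sigma)$, then the Gram matrix in $E$ of the $N$ functions
$z_\tau/\sigma$, $\tau\in(L^{-1}\Z)^q$, differs from the identity by $o(1)$ in
operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a=0$ and put
$\Delta=\rho^{-j}(\delta_\rho-\sum_{i<j}\rho^i\delta_0^i)$. The Fourier
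coefficients of $\Delta$ tend to those of $\delta_0^j$, and
\begin{equation}\label{eq:taylor}
|\hat\Delta(m)|\leq C|m|^j\min(1,|\rho m|^{-1}).
\end{equation}
Expand in Fourier series in $\tau$. For fixed $\kappa$, put $K=1+|\kappa|$, let
$\oS_\kappa$ be the multiplier $S(m,\kappa)\asymp(K+|m|)^{-2s}$ on $\T$, and let
$\|\lambda\|_\kappa^2=\sum_mS(m,\kappa)|\hat\lambda(m)|^2$. Let $\Pi_\kappa$ be
the orthogonal projection onto $D(\{0\})$ in this norm. A function is flat on
$\Gamma_0$ exactly when all its components are flat at $0$. Hence the component
of $z_0$ at frequency $\kappa$ is $\oS_\kappa(1-\Pi_\kappa)\Delta$, and
\[
(z_\tau,z_{\tau'})=\sum_\kappa w(\kappa)e_\kappa(\tau-\tau'),\qquad
w(\kappa)=\min_{\lambda\in D(\{0\})}\|\Delta-\lambda\|_\kappa^2 .
\]
By scaling, the test functions $f_i(x)=(Kx)^i\chi(Kx)$, $0\leq i\leq j$, satisfy
\begin{equation}\label{eq:test}
|\lambda(f_i)|\leq CK^{s-1/2}\|\lambda\|_\kappa .
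\end{equation}

(a) By (\ref{eq:test}), the coefficient of $\delta_0^i$ in
$\lambda\in D(\{0\})$ is at most $CK^{s-1/2-i}\|\lambda\|_\kappa$ in modulus. By
(\ref{eq:j}) and (\ref{eq:taylor}), the inner product of $\Delta$ and
$\delta_0^i$, $i<j$, is $O(K^{i+j+1-2s})$. It converges as $\rho\to0$, by
dominated convergence. Thus $\Pi_\kappa\Delta$ converges to some
$\pi_\kappa\in D(\{0\})$, and $\|\Pi_\kappa\Delta\|_\kappa\leq CK^{j+1/2-s}$.
Together with (\ref{eq:taylor}) and
$\|\oS_\kappa\lambda\|_{L^2}\leq CK^{-s}\|\lambda\|_\kappa$, this gives
\[
\|\oS_\kappa(1-\Pi_\kappa)\Delta\|_{L^2(\T)}\leq CK^{j+1/2-2s}.
\]
The bound is square summable over $\Z^q$, because $4s-2j>2s>d$. Each component
converges in $C^{j-1}(\T)$ to $\oS_\kappa(\delta_0^j-\pi_\kappa)$, which is
therefore flat at $0$. This proves (a).

(b) The space $D(\{0\})$ annihilates $f_j$, and $\Delta(f_j)=K^j$ when
$K\rho\leq\frac14$. For such $\kappa$, (\ref{eq:test}) gives
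$w(\kappa)\geq cK^{2\beta-q}$. On the other hand, since $q\geq1$,
\[
\max w\leq C\sum_{m\geq1}m^{2\beta-2}\min(1,(\rho m)^{-2}).
\]
If $\beta=0$, it follows that $\sigma^2\geq c\log(1/\rho)$ and $\max w\leq C$.
If $0<\beta<1$, then $\sigma\geq c\rho^{-\beta}$ and
$\max w\leq C(\log(1/\rho)+\rho^{1-2\beta})$. In both cases $\sigma\to\infty$
and $\max w=o(\sigma)$, so $N\max w=o(\sigma^2)$.

The Gram matrix of the $z_\tau$ is circulant. Its eigenvalues are the sums of
$Nw(\kappa)$ over the residue classes modulo $L$. Divide $\Z^q$ into cubes of
side $L$, so that each cube meets each class once. On a cube at distance at
least $ML$ from the origin, $S(m,\kappa)$ varies by a factor $1+O(1/M)$,
uniformly in $m$, by (\ref{eq:symbol}). The same is then true of the minimum
$w(\kappa)$. There are $O(M^q)$ other cubes. Every eigenvalue therefore differs
from $\sigma^2=\sum w(\kappa)$ by at most $C\sigma^2/M+CM^qN\max w$. Let
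$\rho\to0$ and then $M\to\infty$.
\end{proof}

Each observation near $\Gamma_a$ thus contributes a term of random sign and of
size $1/\sigma$, and of the order of $\sigma$ such terms do not interact. Their
sum is small, while the sum of their absolute values is not. The next lemma
rearranges them.

\begin{lemma}\label{lem:switch}
Let $a$ be dyadic, let $\chi_a$ be as in (\ref{eq:local}), let
$\mathcal{F}\subset E$ be precompact, and let $\ell\geq1$, $\eps>0$. There exist
$\eps'>0$, disjoint finite sets $V,W\subset\mathbb{D}$, and a Borel set $\Omega$
of $\NN(0,\oS)$-measure at least $1-\eps$, with the following properties.
\begin{enumerate}
\item[(a)] The set $V$ contains a prescribed finite subset of
$\mathbb{D}\cap\Gamma_a$. The first coordinates of the points of $V\cup W$ take
at most $j+1$ values. Each of them is $a$ or $a+h_m$, with $m$ above a
prescribed bound.
\item[(b)] For $u\in\mathcal{F}$, both $\|(I_V-I_a)u\|$ and
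$\|(I_{V\cup W}-I_a)u\|$ are at most $\eps$.
\item[(c)] Let $y\in\Omega$, and let $\gamma_0,\ldots,\gamma_p$ be trigonometric
polynomials, $p\geq1$, with
\[
\gamma_0=\gamma_p=0,\qquad\|\gamma_i-\gamma_{i-1}\|_\infty\leq\eps',\qquad
\sum_i\|\gamma_i-\gamma_{i-1}\|_\infty\leq\ell .
\]
Then $W$ can be ordered, with initial segments
$\emptyset=B_0\subseteq\cdots\subseteq B_p=W$, so that the following holds. Let
$B$ be an initial segment with $B_{i-1}\subseteq B\subseteq B_i$, and let $T$ be
any finite set with $T\cap\operatorname{supp}\chi_a=V\cup B$. Let $\lambda_B$ be
the restriction to $B$ of the source of $I_Ty$. Then
$v=(1-I_V)\oS\lambda_B-\psi_a[\gamma_i]$ satisfies
\[
|v|+\|(1-\chi_a)v\|\leq\eps\,(1+|I_Ty|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho\to0$ through the numbers $h_m$. Choose a power of two $L$ such that
$N=L^q$ satisfies $3\ell\leq N/\sigma\leq3\cdot2^q\ell$. Put
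$W=\{a+\rho\}\times(L^{-1}\Z)^q$, and identify its points with their coordinates
$\tau$.

The set $V$ will have the form
$\{a,a+h_{m+1},\ldots,a+h_{m+j-1}\}\times(h_l\Z)^q$. The map
$x\mapsto\oS\delta_{(x,\tau)}\in E$ is $C^{j-1}$, since $j-1<\nu$. Taking
divided differences, we see that for fixed $l$ and $m\to\infty$, the projection
$I_V$ converges in norm to the projection onto the span of the linearly
independent functions $\oS(\delta_a^i\otimes\delta_\tau)$, $i<j$,
$\tau\in(h_l\Z)^q$. As $l\to\infty$, these projections increase to $I_a$. We can
therefore choose $V=V(\rho)$ within distance less than $\rho$ of $\Gamma_a$, so
that $l\to\infty$, $I_V\to I_a$ strongly, and the functions
\[
\tilde z_\tau=\rho^{-j}(1-I_V)\oS\delta_{(a+\rho,\tau)}
\]
satisfy $\sum_{\tau\in W}\|\tilde z_\tau-z_\tau\|\to0$. Then (a) holds for small
$\rho$. By Lemma \ref{lem:near}, $|\tilde z_\tau-\varphi_\tau|\to0$ uniformly,
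and the Gram matrix $G$ of the $\tilde z_\tau$ is $\sigma^2(1+o(1))$ in operator
norm.

The operator $I_{V\cup W}-I_V$ projects onto the span of the $\tilde z_\tau$.
For $f\in\HH$,
\[
\|(I_{V\cup W}-I_V)\oS f\|^2\leq2\sigma^{-2}\sum_{\tau\in W}
\langle f,\tilde z_\tau\rangle^2\leq CN\sigma^{-2}|f|^2\to0 .
\]
Since $\oS(\HH)$ is dense in $E$, (b) holds for small $\rho$.

For (c), it is enough by (\ref{eq:local}) to make $|v|/(1+|I_Ty|)$ arbitrarily
small. The source $\zeta_\tau$ of $\tilde z_\tau$ is a measure on
$V\cup\{(a+\rho,\tau)\}$. The variables $\xi_\tau=\zeta_\tau(y)/\sigma^2$ are
centered Gaussian, with covariance matrix $G/\sigma^4$. Fix a finite partition
of $\T^q$ into cubes $Q$, of volume $|Q|$. The sums $\sum_{\tau\in Q}\xi_\tau$
and $\sum_{\tau\in Q}|\xi_\tau|$ have variance at most $2N/\sigma^2\to0$, by the
Gaussian Poincar\'e inequality. The second has mean
$(\sqrt{2/\pi}+o(1))|Q|N/\sigma$. Also, $\sum\xi_\tau^2$ has mean $O(1/N)$. Note
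that $\frac32\sqrt{2/\pi}>1$. So for small $\rho$ there is a set $\Omega$ of
measure at least $1-\eps$ on which, uniformly,
\begin{equation}\label{eq:good}
N\sum_{\tau\in W}\xi_\tau^2\leq C,\qquad\sum_{\tau\in Q}\xi_\tau=o(1),\qquad
\sum_{\tau\in Q}\max(\pm\xi_\tau,0)>\ell|Q|
\end{equation}
for all $Q$ and both signs. Here $C$ depends on $\ell$ and $\eps$, but not on
the partition. In particular, $\sum|\xi_\tau|\leq C$ and
$\xi^*=\max|\xi_\tau|=o(1)$.

Let $\lambda$ be the source of $I_Ty$, and write
$(1-I_V)\oS\lambda_B=\sum_{\tau\in B}c_\tau\tilde z_\tau$. For $\tau\in B$,
\[
\sigma^2\xi_\tau=\zeta_\tau(I_Ty)=\lambda(\tilde z_\tau)
=\sum_{\tau'\in B}G_{\tau\tau'}c_{\tau'}+\lambda\bigl((1-\chi_a)\tilde z_\tau\bigr).
\]
By (\ref{eq:local}), the last term is bounded by
$C\|\lambda\|_{H^{-2s}}\leq C|I_Ty|$. Every principal submatrix of $G$ is
$\sigma^2(1+o(1))$. Solving for $c$ and using (\ref{eq:good}), we get
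\begin{equation}\label{eq:additive}
\sum_{\tau\in B}|c_\tau-\xi_\tau|
\leq o(1)\Bigl(N\sum\xi_\tau^2\Bigr)^{1/2}+CN\sigma^{-2}|I_Ty|
=o(1)(1+|I_Ty|),
\end{equation}
uniformly in $B$ and $T$.

We now order $W$. To pass from $B_{i-1}$ to $B_i$, treat the cubes in turn.
While the sum of the terms $\xi_\tau$ already taken from $Q$ is farther than
$\xi^*$ from the target $\int_Q\gamma_i$, take an unused term that moves it
toward the target. Each such term reduces the distance by its absolute value,
and the target moves by at most $\ell|Q|$ in total. By (\ref{eq:good}), neither
sign runs out. At the end of the last step, use up the remaining terms of each
cube, taking a term of sign opposite to the current sum whenever there is one.
The sum then stays within $\max(\xi^*,|\sum_{\tau\in Q}\xi_\tau|)$ of zero.
Thus, for every initial segment with $B_{i-1}\subseteq B\subseteq B_i$,
\[
\Bigl|\sum_{\tau\in B\cap Q}\xi_\tau-\int_Q\gamma_i\Bigr|\leq\eps'|Q|+o(1).
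\]
Let $\omega$ be the largest oscillation of the continuous map
$\tau\mapsto\varphi_\tau\in\HH$ on a cube. With (\ref{eq:additive}), we obtain
\[
|v|\leq C(\omega+\eps')+o(1)(1+|I_Ty|).
\]
Choose first $\eps'$ and the partition, and then $\rho$.
\end{proof}

\subsection{The ordering}\label{sec:order}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Modulated profiles.} Put
\[
A_n=\{x\in\T:b^nx\in A_0\},\qquad A_n^*=\{x\in\T:b^nx=a_0\}.
\]
Then $h_n\Z\subset A_n\subset h_{n+1}\Z$. The \emph{generation} of $a$ is the
least $n$ with $a\in A_n$. The points of $A_n^*$ have generation $n$.

Choose a nonnegative $\theta\in C_c^\infty(-1,1)$ whose integer translates sum
to $1$. For $n\geq4$, the functions $\theta_{n,l}(x)=\theta(nx-l)$, with $l$
taken modulo $n$, form a partition of unity on $\T$. Let $\mathcal{G}_n$ be the
set of all functions $f\sum_l\alpha_l\theta_{n',l}$, where $n'\in\{n,n+1\}$,
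$0\leq\alpha_l\leq1$, and $f$ is a trigonometric polynomial on $\T^d$ of degree
at most $n$ with $\|f\|_\infty\leq n$. We call these functions \emph{amplitudes
of level} $n$. They form a bounded set in a finite dimensional space, and their
derivatives of any fixed order are bounded by $n^C$.

Let $g\in\mathcal{G}_n$, $h=h_n$, and $\phi_n(x)=\phi(b^nx)$. We claim that
\begin{equation}\label{eq:twoscale}
g\phi_n=\oS\bigl(h^{-2s}g\,\lambda_0(b^nx)\bigr)+\tilde u,\qquad
\|\tilde u\|\leq n^Ch^{1-s}.
\end{equation}
Indeed, replace $g$ by $e_k$ and put $k_m=(m/h,0)$. Then
\[
\tilde u=e_k+h^{-2s}\sum_{m\neq0}\hat\lambda_0(m)
\bigl(|k_m|^{-2s}-S(k+k_m)\bigr)e_{k+k_m}.
\]
By (\ref{eq:symbol}), the difference in parentheses is bounded by
$C(1+|k|)^{2s+1}|k_m|^{-2s-1}$. Since $\sum_{m\neq0}|m|^{2j-2s-2}<\infty$, we
get $\|\tilde u\|\leq C(1+|k|)^{3s+1}h^{1-s}$. Summing over the Fourier series
of $g$ proves (\ref{eq:twoscale}).

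The source displayed in (\ref{eq:twoscale}) is a sum of terms
$\delta_a^i\otimes\gamma_{a,i}$ with $a\in A_n$ and $i\leq j$. The
$\gamma_{a,i}$ are trigonometric polynomials, and
\begin{equation}\label{eq:layers}
\|\gamma_{a,i}\|_\infty\leq n^Ch^{1+i-2s}.
\end{equation}
The order $j$ occurs only for $a\in A_n^*$, where
\begin{equation}\label{eq:top}
\gamma_{a,j}=c_0h^{1+j-2s}g(a,\cdot).
\end{equation}
Put $\psi_a=\psi_a[\gamma_{a,j}]$. By Lemma \ref{lem:near}(a),
\begin{equation}\label{eq:split}
g\phi_n=\sum_{a\in A_n^*}\psi_a+\sum_{a\in A_n}u_a+\tilde u,\qquad u_a\in E_a .
\end{equation}
Both $\psi_a$ and $u_a$ are zero if $g$ vanishes near $\Gamma_a$.

At level $n$, call the points of $h_{n+2}\Z$ \emph{sites}, and use the cutoffs
$\chi_a=\chi((x-a)/h_{n+2})$. Cutoffs of distinct sites have disjoint supports.
Define
\begin{equation}\label{eq:F}
F=g\phi_n-\sum_{a\in A_n^*}\chi_a\psi_a .
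\end{equation}
By (\ref{eq:split}) and (\ref{eq:local}), $F\in E$. By Lemmas \ref{lem:profile}
and \ref{lem:near}, $F$ is flat on $\Gamma_a$ for all $a\in A_n$. It is also
flat on $\Gamma_a$ for every site $a$ such that $g$ vanishes near $\Gamma_a$.

\emph{Step 2: The observation points.} For each $a$ of generation $i$, apply
Lemma \ref{lem:switch} with the cutoff of level $i$ and with
\[
\eps_a=e^{-i^2},\qquad\ell=1+2i|c_0|h_i^{1+j-2s}.
\]
For $\mathcal{F}$, take all functions $u_a$ and $F$ that arise from amplitudes
of levels $n<4i$. This set is precompact, since $u_a$ and $F$ are linear in $g$.
Require that $V_a$ contain $\{a\}\times(h_i\Z)^q$, and that $V_a\cup W_a$ lie
within $h_{4i+2}/4$ of $\Gamma_a$. Replace $W_a$ by the empty set unless
$i\geq4$ and $a\in A_i^*$.

None of these choices depends on $y$ or $y'$. The sum of $\eps_a$ over all $a$
of generation greater than $n/4$ is $O(h_n^M)$ for every $M$. By the
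Borel--Cantelli lemma, almost every $y$ lies in $\Omega_a$ for all $a$ of
generation at least some $n_0(y)\geq4$. Fix such $y$.

Given $y'$, choose trigonometric polynomials $g_n$ of degree at most $n$, equal
to zero for $n<n_0$, such that
\begin{equation}\label{eq:gn}
\|g_n\|_\infty\leq n^{1/4},\qquad|g_n-g_{n-1}|\to0,\qquad
g_n\to y'-y\ \text{ in }H^{-r}.
\end{equation}
It suffices to move slowly along the polygon through $0$ and the successive
Fourier partial sums of $y'-y$. If $y'\in\HH$, this also gives
$|g_n|\leq|y'-y|$.

\emph{Step 3: The list.} Begin with the sets $V_a$ of generations at most $3$,
and continue in stages $n=4,5,\ldots$. During stage $n$, we keep two amplitudes,
of levels $n-1$ and $n$,
\[
g^-=g_{n-1}\sum_l\alpha_l^-\theta_{n,l},\qquad
g^+=g_n\sum_l\alpha_l^+\theta_{n,l}.
\]
Initially $\alpha_l^-=1$ and $\alpha_l^+=0$. For $l=1,\ldots,n$, do the
following.
\begin{enumerate}
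\item[(i)] Lower $\alpha_{l-1}^-$, $\alpha_l^-$, and $\alpha_{l+1}^-$ to zero.
\item[(ii)] List, in a fixed order, the points of $V_a$ for all $a$ of
generation $n$ in the open arc from $(l-1)/n$ to $(l+1)/n$.
\item[(iii)] Raise $\alpha_l^+$ to one.
\end{enumerate}
Then list what remains of the sets $W_a$, $a\in A_{n-1}^*$. Finally, list the
grid $(h_{\lfloor(n-1)/4\rfloor}\Z)^d$ in a fixed order. Points already listed
are always skipped.

The lowering and raising are carried out by listing points of the sets $W_a$.
For $a\in A_n^*$, the density (\ref{eq:top}) of the current amplitude of level
$n$ is zero until $V_a$ has been listed. It then moves monotonically along a
segment during stage $n$, and back to zero during stage $n+1$. Its path has
length at most $\ell$. Change the coefficients $\alpha_l^\pm$ in finitely many
increments, so small that each density changes by at most the corresponding
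$\eps'$. Order $W_a$ by Lemma \ref{lem:switch}(c), applied to the resulting
sequence of densities with one more zero appended. At each increment, go through
the hyperplanes of $A_{n-1}^*\cup A_n^*$ whose sets $V_a$ have been listed, and
list the next block $B_i\setminus B_{i-1}$ of each. The block of the appended
zero is the remainder listed at the end of the stage.

This defines an ordering of $\mathbb{D}$. At any moment of stage $n$, the set of
points listed so far is
\[
T=U\cup\bigcup_{a\in A_{n-1}^*\cup A_n^*}B_a ,
\]
where $B_a$ is an initial segment of $W_a$ and $U$ consists of the other listed
points. The set $U$ runs through an increasing sequence that does not depend on
$y$ or $y'$. By (\ref{eq:mart}), after discarding one more null set,
$I_Uy\to y$ in $\HH$. Since $I_UI_Ty=I_Uy$,
\begin{equation}\label{eq:decomp}
I_Ty=I_Uy+\Sigma_{n-1}+\Sigma_n,\qquad
\Sigma_n=\sum_{a\in A_n^*}(1-I_U)\oS\lambda_{B_a}.
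\end{equation}

\emph{Step 4: The estimate.} Let $n\geq n_0$ and $h=h_n$. Consider any moment of
stage $n$ or $n+1$, and let $g$ be the current amplitude of level $n$. We prove
that
\begin{equation}\label{eq:key}
|\Sigma_n-g\phi_n|\leq n^Ch^{1/4}(1+|I_Ty|).
\end{equation}

First we locate the listed points. Their first coordinates have the form $a$ or
$a+h_m$ with $a\in A_{n+1}$. Each is therefore within $h_{n+2}/4$ of a site, and
we say that the point belongs to that site. Call a site \emph{old} if it has
generation at most $n/4$, or if a point of some $V_a\cup W_a$ of such a
generation belongs to it. There are at most $Ch^{-1/4}$ old sites, and the grids
listed at the ends of the stages belong to old sites. For an old site $a$, we
have $b^na\in\{0,b^{-1},b^{-2}\}$ in $\T$. So $a\notin A_n^*$, by the choice of
$b$.

If a listed point belongs to a site $a$ that is not old, then it lies in
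$V_a\cup W_a$, and the generation of $a$ is in $(n/4,n+1]$. If that generation
is $n+1$, then $g$ vanishes near $\Gamma_a$, because (i) precedes (ii). In every
case, $F$ is flat on $\Gamma_a$. Further, because (ii) precedes (iii), we have
$V_a\subset U$ for each $a\in A_n$, unless $g$ vanishes near $\Gamma_a$.
Finally, $U$ contains $A_{n-1}^*\times(h_{n-1}\Z)^q$, so (\ref{eq:sampling})
applies.

Let $a\in A_n^*$. If $V_a$ is not yet completely listed, then $B_a=\emptyset$
and $\psi_a=0$. Otherwise $T\cap\operatorname{supp}\chi_a=V_a\cup B_a$. The
function $\tilde\psi_a=(1-I_{V_a})\oS\lambda_{B_a}$ vanishes on $V_a$, so
\[
(1-I_U)\oS\lambda_{B_a}=(1-I_U)\tilde\psi_a
=\tilde\psi_a-I_U\bigl((1-\chi_a)\tilde\psi_a\bigr).
\]
By Lemma \ref{lem:switch}(c), replacing $\tilde\psi_a$ by $\psi_a$ on the right
costs at most $C\eps_a(1+|I_Ty|)$ in $\HH$. By (\ref{eq:split}) and
(\ref{eq:F}),
\[
\sum_{a\in A_n^*}\Bigl(\psi_a-I_U\bigl((1-\chi_a)\psi_a\bigr)\Bigr)
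=g\phi_n-(1-I_U)\tilde u-\sum_{a\in A_n}(1-I_U)u_a-I_UF .
\]
It remains to bound the last three terms. For the first,
$|(1-I_U)\tilde u|\leq n^Ch$ by (\ref{eq:sampling}) and (\ref{eq:twoscale}).

For the second, if $a$ has generation greater than $n/4$, then either $u_a=0$ or
$\|(1-I_U)u_a\|\leq\|(1-I_{V_a})u_a\|\leq\eps_a$. For each of the remaining
$O(h^{-1/4})$ points $a$, we use duality. Let $|f|=1$ and $u=(1-I_U)\oS f$.
Since $\|u\|^2=\langle u,f\rangle$, (\ref{eq:sampling}) gives
$|u|+h^s\|u\|\leq Ch^{2s}$. For $i<j$, the Cauchy--Schwarz inequality in the
frequency $m$ yields
\[
\|\partial_x^iu(a,\cdot)\|_{L^2(\T^q)}\leq Ch^{-i-1/2}(|u|+h^s\|u\|)
\leq Ch^{2s-i-1/2}.
\]
By (\ref{eq:layers}), the number
$\langle(1-I_U)u_a,f\rangle=\sum_{i<j}(\delta_a^i\otimes\gamma_{a,i})(u)$ is
bounded by $n^Ch^{1/2}$. These points contribute at most $n^Ch^{1/4}$ together.

For the third, $F$ agrees on $U$ with
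\[
F'=\sum_{a\text{ old}}\chi_aF+\sum_a\chi_aI_{V_a\cup W_a}F ,
\]
where the second sum is over the other sites to which a point of $U$ belongs.
For those sites $I_aF=0$, so by Lemma \ref{lem:switch}(b) each term of the
second sum has norm at most $Ch^{-s}\eps_a$ in $E$. For an old site,
$\chi_aF=g\chi_a\phi_n$. As $a\notin A_n^*$, Lemma \ref{lem:profile} shows that
$\chi_a\phi_n$ is a translate of $f(x/h)$, for one of finitely many compactly
supported $f\in H^s(\mathbb{R})$. Hence
$|\chi_aF|+h^s\|\chi_aF\|\leq n^Ch^{1/2}$. By (\ref{eq:sampling}),
\[
|I_UF|=|I_UF'|\leq|F'|+Ch^s\|F'\|\leq n^Ch^{1/4}.
\]
This proves (\ref{eq:key}).

\emph{Step 5: The limit.} For large $n$, (\ref{eq:decomp}) and (\ref{eq:key})
give $|I_Ty|\leq C(1+|y|+|g_{n-1}|+|g_n|)$ throughout stage $n$. This is bounded
if $y'\in\HH$, and it is $O(n^{1/4})$ in general. Therefore
\[
|I_Ty-y-g^-\phi_{n-1}-g^+\phi_n|\to0,
\]
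uniformly over the moments of stage $n$. The function $\phi$ has mean one, so
$g^-(\phi_{n-1}-1)$ and $g^+(\phi_n-1)$ are $O(n^Ch_n^r)$ in $H^{-r}$. At each
moment, $\alpha_l^-+\alpha_l^+=1$ for all but at most three indices $l$. Hence
\[
|g^-+g^+-g_n|\leq|g_n-g_{n-1}|+Cn^{-1/2}\|g_n\|_\infty\to0 .
\]
By (\ref{eq:gn}), $I_Ty\to y'$ in $H^{-r}$.
\end{proof}

\subsection{Dimension one}

The assumption $d\geq2$ cannot be dropped. The next theorem reduces to a
convergence property of polynomial splines, of a kind known on an interval
\cite{Volkov}. We include a proof for the periodic case, which uses the decay of
inverses of band matrices in the manner of \cite{Demko}.

\begin{theorem}\label{thm:one}
Let $d=1$ and let $\oS$ be of Mat\'ern type with
$\nu\in\{\frac12,\frac32,\ldots\}$. For $\NN(0,\oS)$-almost every $y$, we have
$I_{T_n}y\to y$ uniformly, for every ordering.
\end{theorem}

\begin{proof}
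Now $s$ is an integer. Almost surely, $y^{(s-1)}$ is H\"older continuous with
every exponent below $\frac12$; fix such $y$. Let $T=\{x_i\}$ be a finite set in
cyclic order, with small largest gap $h$, and put $\ell_i=x_{i+s}-x_i$. Let
$N_i$ be the B-spline of degree $s-1$ with knots $x_i,\ldots,x_{i+s}$, taken
from the usual partition of unity and divided by $\ell_i^{1/2}$. The coefficient
of $N_i$ in a spline is bounded by $C(s)$ times the $L^2$ norm of that spline on
$[x_i,x_{i+s}]$ \cite{deBoor}. So the Gram matrix $G$ of the $N_i$ in $\HH$ has
an inverse bounded independently of $T$.

Let $v$ be the periodic spline of degree $2s-1$ that interpolates $y$ on $T$.
Then $v^{(s)}=\sum c_iN_i$ and $Gc=f$, where $f_i$ is $(s-1)!\,\ell_i^{1/2}$
times the divided difference of $y$ at $x_i,\ldots,x_{i+s}$. Thus
$|f_i|\leq C_\eps\ell_i^{-\eps}$ for $0<\eps\leq\frac14$.

Fix an index $i_0$. Let $\omega$ be the diagonal matrix with entries
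$\omega_i=(\ell_ie^{-|i-i_0|})^\eps$, where distances of indices are cyclic. The
entry $G_{il}$ is zero for $|i-l|\geq s$, and $|G_{il}|\leq e^{-D/2}$ with
$D=|\log(\ell_i/\ell_l)|$. Each entry of the band matrix
$\omega G\omega^{-1}-G$ is therefore bounded by
$e^{-D/2}(e^{\eps(D+s)}-1)\leq C\eps$. For a small $\eps$ depending only on $s$,
it follows that $\|\omega c\|_{\ell^2}\leq C\|\omega f\|_{\ell^2}\leq C$. Hence
$|c_{i_0}|\leq C\ell_{i_0}^{-\eps}$ for every $i_0$.

Consequently, $(y-v)^{(s-1)}$ oscillates by at most $Ch^{1/2-\eps}$ on each
$[x_i,x_{i+s}]$. By Rolle's theorem, every derivative of $y-v$ of order less
than $s$ has a zero there. So $v\to y$ in $C^{s-1}$ as $h\to0$.

Finally, $u=I_Ty-v$ vanishes on $T$, so $(I_Ty,u)=0$ and
$\int v^{(s)}u^{(s)}=0$. By (\ref{eq:symbol}), $1/S(k)$ differs from a multiple
of $k^{2s}$ by $O((1+|k|)^{2s-1})$. Hence
$\|u\|^2=-(v,u)\leq C\|v\|_{H^{s-1}}\|u\|$, and $\|u\|$ is bounded. Therefore
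$\|u\|_\infty\leq h^{1/2}|u'|\to0$.
\end{proof}

We do not know whether Theorem \ref{thm:one} holds for all $\nu>0$.

\section{Data assimilation}\label{sec:da}

Let the forecast be $\NN(m^f,\oP)$ with $m^f$ continuous, and let the data be
the state plus an independent error with distribution $\NN(0,\oR)$. Assume that
$\oR$ and $\oP$ are of Mat\'ern type with smoothness $\nu$ and
$\nu^f\geq\nu+\frac12$, respectively. They commute, and the Kalman gain
$\oK=\oP(\oP+\oR)^{-1}$ extends to a compact operator on $\HH$. So the Kalman
formulas
\[
m^a=m^f+\oK(y-m^f),\qquad\oP^a=\oP-\oK\oP
\]
make sense for all $y\in\HH$. The 3DVAR cost function
$|x-m^f|_{\oP^{-1}}^2+|y-x|_{\oR^{-1}}^2$ of \cite{KM} is finite for some $x$
exactly when $y-m^f\in\oP^{1/2}(\HH)+\oR^{1/2}(\HH)=H^s$. Denote by
$\NN(m_n^a,\oP_n^a)$ the exact posterior given the values of $y$ on $T_n$.

\begin{theorem}\label{thm:kf}
For every ordering, $\oP_n^a\to\oP^a$ in trace norm. The means behave as
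follows, with convergence in $\HH$.
\begin{enumerate}
\item[(a)] If the 3DVAR cost function is finite somewhere, then $m_n^a\to m^a$
for every ordering.
\item[(b)] If $d=1$ and $\nu\in\{\frac12,\frac32,\ldots\}$, then for almost all
data, $m_n^a\to m^a$ for every ordering.
\item[(c)] If $d\geq2$, then for almost all data and for every $z\in\HH$, there
is an ordering such that $m_n^a\to z$. The posteriors then converge weakly to
$\NN(z,\oP^a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The covariance $\oS=\oP+\oR$ of $y-m^f$ is of Mat\'ern type with smoothness
$\nu$. Gaussian conditioning gives
\[
m_n^a=m^f+\oK I_{T_n}(y-m^f),\qquad\oP_n^a=\oP-\oK I_{T_n}\oP .
\]
The trace class operators $\oP_n^a$ decrease strongly to $\oP^a$, so they
converge in trace norm. Part (a) holds because $y-m^f\in E$, and (b) follows
from Theorem \ref{thm:one}. With $r=2(\nu^f-\nu)$, the multiplier $\oK$ is an
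isomorphism of $H^{-r}$ onto $\HH$. For (c), apply Theorem \ref{thm:main} to
$y-m^f$ with the target $\oK^{-1}(z-m^f)$.
\end{proof}

\section{Bayesian approach}\label{sec:bayes}

Keep the data error $\NN(0,\oR)$, and now take $\oS=\oR$ in the definitions of
$E$ and $I_T$. Let $\mu^f$ be any Borel probability measure on $\HH$ that is
carried by $\oR(\HH)$ and satisfies
\begin{equation}\label{eq:prior}
\int\exp\bigl(M|\oR^{-1}x|\bigr)\,d\mu^f(x)<\infty\quad\text{for all }M>0 .
\end{equation}
This includes all Gaussian measures on $H^{2s}$ and all measures with bounded
support in $H^{2s}$. For every $y\in\HH$, define
\begin{equation}\label{eq:post}
d\mu^y(x)\propto\exp\Bigl(\langle y,\oR^{-1}x\rangle-\tfrac12\|x\|^2\Bigr)d\mu^f(x).
\end{equation}
By the Cameron--Martin formula, this is a version of the posterior, and it
depends continuously on $y$ in total variation. The normalizing constant of
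\cite{KM},
\[
c(y)=\int\exp\bigl(-\tfrac12|y-x|_{\oR^{-1}}^2\bigr)\,d\mu^f(x),
\]
is positive exactly for $y\in E$, and then their posterior is $\mu^y$. For other
$y$, formula (\ref{eq:post}) omits the infinite term $\frac12\|y\|^2$, as in
\cite{Stuart}. This restores existence and continuity of the posterior, but not
its independence of the order. Let $\mu_n^y$ be the exact posterior given the
values of $y$ on $T_n$.

\begin{theorem}\label{thm:bayes}
Under (\ref{eq:prior}), the following hold, with convergence in total variation.
\begin{enumerate}
\item[(a)] If $c(y)>0$, then $\mu_n^y\to\mu^y$ for every ordering.
\item[(b)] If $d=1$ and $\nu\in\{\frac12,\frac32,\ldots\}$, then for almost all
data, $\mu_n^y\to\mu^y$ for every ordering.
\item[(c)] If $d\geq2$, then for almost all data $y$ and for every $y'\in\HH$,
there is an ordering such that $\mu_n^y\to\mu^{y'}$.
\end{enumerate}
\end{theorem}

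\begin{proof}
The likelihood of the values on $T_n$ is proportional to
$\exp(-\frac12\|I_{T_n}(y-x)\|^2)$. Hence
\[
d\mu_n^y(x)\propto\exp\Bigl(\langle I_{T_n}y,\oR^{-1}x\rangle
-\tfrac12\|I_{T_n}x\|^2\Bigr)d\mu^f(x).
\]
Suppose that $I_{T_n}y\to y'$ weakly in $\HH$. These exponentials then converge
$\mu^f$-almost everywhere to the one that defines $\mu^{y'}$. They are bounded
by $\exp(M|\oR^{-1}x|)$ with $M=\sup_n|I_{T_n}y|$. By (\ref{eq:prior}), they
converge in $L^1(\mu^f)$, so $\mu_n^y\to\mu^{y'}$.

Part (a) follows because $y\in E$. Since $\mu^f(E)=1$, the distribution of the
data is absolutely continuous with respect to $\NN(0,\oR)$. Thus Theorems
\ref{thm:one} and \ref{thm:main} give (b) and (c).
\end{proof}

The ordering in (c) depends only on $\oR$, $y$, and $y'$. It works for all
priors satisfying (\ref{eq:prior}) at once.

\begin{example}
Let $d\geq2$, and let $\mu^f$ give probability $\frac12$ to each of two distinct
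smooth states $x_0$ and $x_1$. The logarithm of the odds under $\mu^{y'}$ is a
nonconstant affine function of $y'$. So for almost all data, the posterior
probability of $x_1$ can be made to converge to any number in $(0,1)$.
\end{example}

\begin{remark}\label{rem:known}
The orderings above use values that have not yet been assimilated, and they are
far from quasi-uniform. There is therefore no conflict with
\cite{Steinwart,BBG,WTW,NWW}. We make no claim about the size of the effect for
selection rules used in practice.

Vazquez and Bect \cite[Problem 2]{VB} consider the class of functions for which
kriging is pointwise consistent along all sequences of points. Their martingale
argument \cite[Theorem 1]{VB} covers almost every sample path once the sequence
is fixed. On the torus with $d\geq2$, the exceptional set cannot be chosen
independently of the sequence, because a sequence that is bounded in $\HH$ and
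converges weakly to $y'\neq y$ cannot converge to $y$ almost everywhere. Theorem
\ref{thm:main} shows further that consistency is not recovered by restricting
attention to the orderings along which the analyses converge.
\end{remark}

\end{document}
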